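# How Many Answers Does a Qualified Goal Need? Exact Growth Levels for Word Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme $QLP(\mathcal D)$ of Rodríguez-Artalejo and Romero-Díaz is strongly complete without combining the qualifications of different proofs. In exchange, a user may have to collect several answers to one goal. We determine how fast their number can grow for *word programs*, a class of unary programs that recurse on a string. Bounds are in terms of program size; the size of the goal's threshold is not counted. For each fixed number $m\ge3$ of attenuation values other than $\top$, the worst case over all domains lies at exactly level $m$ of the Ackermann hierarchy. The lower bounds hold in one computable distributive domain, where every optimal answer is also needed to obtain the least upper bound of the answers. For strict products of a fixed number $k\ge2$ of certainty or weight domains, with rational attenuation values written in binary, the worst case is exactly $\lfloor k/2\rfloor$-fold exponential.

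## 1 Introduction

Van Emden's Quantitative Logic Programming [13] attaches a numeric attenuation factor to each clause. Certainties are totally ordered, so of two answers to a ground goal one always subsumes the other. Later frameworks admit lattices with incomparable values. Generalized annotated programs [6] combine such values during resolution, by means of reductants. The scheme $QLP(\mathcal D)$ of Rodríguez-Artalejo and Romero-Díaz [9] dispenses with reductants, and its Strong Completeness Theorem still guarantees that each solution is subsumed by a computed answer. The closing section of [9] acknowledges the price: the user must inspect "several" answers and form their least upper bound.

We ask how far strong completeness can be improved by bounding this number. For unrestricted programs there is no computable bound. A program can simulate a Turing machine and charge each step to either of two costs, so that halting time $\tau$ yields $\tau+1$ incomparable answers. We therefore study *word programs*, whose recursion has the form of the clause `human(father(X)) <-0.90- human(X)` in [9]. Without qualifications, these programs are just alternating finite automata.

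We obtain two classifications. Firstly, with $m\ge3$ attenuation values besides $\top$, the worst-case number of optimal answers over all domains lies at exactly level $m$ of the Ackermann hierarchy. Three values already give a tower of exponentials, and no primitive recursive bound holds for the generic scheme. Secondly, over strict products of $k\ge2$ certainty or weight domains, with rational data in binary, the worst case is exactly $\lfloor k/2\rfloor$-fold exponential. In both cases the threshold of the goal is arbitrary and is not charged to the input size. The lower bounds apply to every sound and strongly complete procedure.

Section 2 presents the domains and Section 3 the programs. Sections 4 and 5 state the two classifications. Section 6 compares them with earlier work and credits the techniques we borrow. Appendix A contains the proofs of the main results.

## 2 Qualification Domains

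A *qualification domain* [9] is a bounded lattice $\langle D,\sqsubseteq,\bot,\top\rangle$ with an associative, commutative and monotonic operation $\circ$. This operation has unit $\top$ and zero $\bot$, distributes over $\sqcap$, and satisfies $d\circ e\sqsubset e$ for $d,e\notin\{\bot,\top\}$.

Vectors are ordered componentwise, and $\mathbf e_i$ is the $i$-th unit vector. We write $\uparrow$ and $\downarrow$ for upward and downward closure. A *downset* is a downward closed set.

**Numeric Products.** The certainty domain is $\mathcal U=([0,1],\le,0,1,\times)$ and the weight domain is $\mathcal W=([0,\infty],\ge,\infty,0,+)$. A *numeric product* with $k$ factors, each $\mathcal U$ or $\mathcal W$, consists of the tuples without a bottom component, together with a single $\bot$. This is the strict product of [10]. (The full cartesian product fails the last axiom, since $(1,0)\circ(\infty,0)=(\infty,0)$ in $\mathcal W\times\mathcal W$.) Applying $-\log_2$ to the certainty components turns each value other than $\bot$ into a *cost vector* in $[0,\infty)^k$. Then $\circ$ is addition, $\sqcap$ is componentwise maximum, and smaller costs are better.

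**The Domain $\mathcal F$ of Formal Qualifications.** Let $V$ be the set of finitely supported sequences of natural numbers. An *ideal* is a set $\uparrow S$ with $S\subseteq V$ finite and nonempty. For ideals $U_1,\dots,U_r$ with $r\ge1$, let $\langle U_1,\dots,U_r\rangle$ be the family of all ideals containing some $U_i$. The domain $\mathcal F$ consists of these families under reverse inclusion, together with a new absorbing element $\bot$. Using the elementwise sum of sets, put
$$\langle U_i\rangle_i\circ\langle U'_j\rangle_j=\langle U_i+U'_j\rangle_{i,j}.$$
Write $[S]=\langle\uparrow x\rangle_{x\in S}$ for finite nonempty $S\subseteq V$, and $\delta_i=[\{\mathbf e_i\}]$. Thus $[S]$ is the meet of the products of the $\delta_i$ whose exponent vectors lie in $S$.

**Proposition 1.** *$\mathcal F$ is a computable qualification domain with a distributive lattice. For $r\ge1$, we have $[S]\sqsubseteq[S_1]\sqcup\dots\sqcup[S_r]$ iff $S_i\subseteq{\downarrow}S$ for some $i$.*

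*Proof.* The meet of two families is their union. Their join is their intersection, which is generated by the ideals $U_i\cup U'_j$. The top element is $\langle V\rangle$. These operations, $\circ$ and the order are computable from generators.

The sum of ideals is associative, commutative and monotonic, with unit $V$. This gives the corresponding axioms for $\circ$, which distributes over union by definition. For strictness, let the degree of an ideal be the least coordinate sum of its elements, and the degree of a family the largest degree of its members. Degrees add under $\circ$, and only $\top$ has degree zero.

If $S_i\subseteq{\downarrow}S$, then $[S]\sqsubseteq[S_i]$. Otherwise choose $x_i\in S_i\setminus{\downarrow}S$ for every $i$. The ideal $\uparrow\{x_1,\dots,x_r\}$ belongs to every $[S_i]$ but not to $[S]$. ∎

## 3 Syntax and Semantics of Word Programs

### 3.1 Programs and Proofs

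Take a constant $\varepsilon$ and a finite alphabet $\Gamma$ of unary constructors, so that ground terms are words. A *word program* consists of the clause $\mathit{goal}\xleftarrow{\top}\mathit{main}(X)$ and finitely many clauses of the following forms, where $a\in\Gamma$, $r\ge0$ and $d\ne\bot$:

- *reading:* $p(aX)\xleftarrow{d}q_1(X),\dots,q_r(X)$;
- *silent:* $p(X)\xleftarrow{d}q_1(X),\dots,q_r(X)$;
- *ending:* $p(\varepsilon)\xleftarrow{d}$.

Its *size* is its number of symbol occurrences, an attenuation value counting as one symbol. Over a numeric product with rational attenuation values, its *bit size* also counts the binary digits of their numerators and denominators.

A *proof* for a word $w$ is a finite proof tree for $\mathit{main}(w)$, built from ground clause instances. Its height is the largest number of nodes on a branch. Let $d_1,\dots,d_m$ list the attenuation values other than $\top$. The *vector* $x\in\mathbb N^m$ of a branch counts the uses of each $d_i$ from root to leaf. By distributivity, the qualification propagated to the root is
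$$\bigsqcap_{x\text{ a branch vector}}d_1^{x(1)}\circ\dots\circ d_m^{x(m)}.$$
We call it the *value* of the proof. Over $\mathcal F$ with $d_i=\delta_i$, it is $[S]$, where $S$ is the set of branch vectors.

For a downset $I\subseteq\mathbb N^m$, an *$I$-proof* is a proof whose branch vectors all lie in $I$. We write $\mathcal L(\mathcal P,I)$ for the set of words that have an $I$-proof in $\mathcal P$.

### 3.2 Goals and Optimal Answers

Let $\mathrm{Opt}(\mathcal P)$ be the set of maximal elements among the values of proofs, excluding $\bot$. Its members are the *optimal values*. For $\beta\ne\bot$, let $Q_\beta$ be the goal $\mathit{goal}\,\sharp\,W$ with constraint $W\sqsupseteq\beta$. We identify a solution with the value it gives to $W$, so subsumption is just $\sqsupseteq$.

**Proposition 2.** *Every set of solutions of $Q_\beta$ that subsumes all its solutions contains each optimal value $v\sqsupseteq\beta$.*

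*Proof.* The inference rule of [9] applies a clause instance and allows the resulting qualification to be lowered. By monotonicity, all lowering can be postponed to the root. Remaining variables can be replaced by $\varepsilon$. The solutions are therefore the $d$ such that $\beta\sqsubseteq d\sqsubseteq v$ for the value $v$ of some proof. No solution subsumes an optimal value except that value itself. ∎

By Theorems 1 and 2 of [9], every answer computed by $SLD(\mathcal D)$ resolution is a solution, and every solution is subsumed by a computed answer. Proposition 2 thus applies to the computed answers. In $\mathcal F$ and in numeric products, finite meets of values other than $\bot$ differ from $\bot$. Since $\mathrm{Opt}(\mathcal P)$ is finite by Theorem 1 below, the single threshold $\beta=\bigsqcap\mathrm{Opt}(\mathcal P)$ then admits all optimal values.

**Example 1.** Over the product of two weight domains, take $\mathit{main}=p_N$, the clause $p_0(\varepsilon)\xleftarrow{(0,0)}$, and
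$$p_i(aX)\xleftarrow{(1,0)}p_{i-1}(X),\qquad p_i(bX)\xleftarrow{(0,1)}p_{i-1}(X)\qquad(1\le i\le N).$$
The optimal values are the $N+1$ pairs $(\ell,N-\ell)$. Our lower bounds end with the same trade-off, but they use thresholds to force the length of the word. ∎

## 4 Optimal Answers in the Generic Scheme

Write $f^{(j)}$ for the $j$-th iterate of $f$. The Ackermann hierarchy is given by $A_2(x)=2^x$ and $A_{r+1}(x)=A_r^{(x)}(1)$. In particular, $A_3(x)$ is a tower of $x$ twos.

**Theorem 1 (Upper Bound).** *For each $m\ge3$ there is an elementary function $\phi_m$ with the following property. Over any qualification domain, a word program of size $n$ with at most $m$ attenuation values other than $\top$ has at most $A_m(\phi_m(n))$ optimal values. Every value of a proof, other than $\bot$, lies below an optimal value. For $m\le2$ the number of optimal values has an elementary bound.*

**Theorem 2 (Lower Bound).** *Fix $m\ge3$. For every $N\ge1$ there is a word program over $\mathcal F$ of size $O(N^2)$, with attenuation values among $\top,\delta_1,\dots,\delta_m$, that has more than $A_m(N)$ optimal values.*

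For $m\ge 3$, the function $A_m$ belongs to the fast-growing class $\mathfrak F_m$ and eventually exceeds every function of $\mathfrak F_{m-1}$. These classes are closed under composition, and their union is the class of primitive recursive functions [4, Section 5.2].

**Corollary 1.** *For word programs with at most $m\ge3$ attenuation values other than $\top$, the largest number of optimal values is bounded by a function of the size in $\mathfrak F_m$, and by none in $\mathfrak F_{m-1}$. With $m$ unrestricted there is no primitive recursive bound. The lower bounds persist over $\mathcal F$ if one only asks for a finite set of solutions whose least upper bound is $\bigsqcup\mathrm{Opt}(\mathcal P)$.*

*Proof.* Only the last claim remains. Raise each solution in such a set to an optimal value. By Proposition 1, every optimal value lies below one of the resulting values, and hence equals it. ∎

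The difficulty in Theorem 2 is that a branch can only increase its counts. It cannot inspect or reset them, and a threshold never rejects a branch for spending too little. Our program reads the preorder listing of a tree. The subtrees of one height serve as numerals for checking the next height, and a downset acts as a table of the permitted counts. This iterates any construction already available, at the cost of one new attenuation value.

## 5 Optimal Answers over Numeric Products

Write $\exp_h=A_2^{(h)}$. For the domains underlying the prototypes of [9], and their higher products, every two additional factors cost one exponential.

**Theorem 3 (Numeric Products).** *Fix a numeric product with $k\ge2$ factors, and consider word programs with rational attenuation values.*

1. *A program of bit size $n$ has at most $\exp_{\lfloor k/2\rfloor}(n^{O(1)})$ optimal values.*
2. *For every $N\ge1$, some program of bit size $O(N)$ has more than $\exp_{\lfloor k/2\rfloor}(N)$ optimal values. It uses only the weights $0,1$ and the certainties $1,\frac12$.*

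The first item fails if bit size is replaced by size.

**Proposition 3.** *Over any numeric product with two factors, there are word programs of size $h^{O(1)}$, with rational attenuation values of unrestricted length, that have more than $A_3(h)$ optimal values.*

## 6 Conclusions and Future Work

Strong completeness of $SLD(\mathcal D)$ cannot be supplemented with a primitive recursive bound, in the program size alone, on the number of answers needed. This holds already for word programs. For that class we have located the worst case exactly, both by the number of attenuation values and by the number of numeric factors.

The closest earlier bounds known to us are elementary. Brihaye and Goeminne [2] compute Pareto frontiers of multi-weighted reachability games on finite graphs in exponential time. Such games correspond to propositional programs over products of $\mathcal W$. Doubly exponential bounds are known for optimal play lengths in pushdown reachability games [3] and for optimal parameter values in parametric LTL games [15]. Almagor and Nice [1] prove that emptiness of alternating one-counter nets is Ackermann-complete. Their counter can increase, decrease and be divided among branches, whereas attenuation only accumulates.

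Several of our tools are classical. The correspondence between unary programs and alternating automata is developed in [5]. Nested binary counters go back to Stockmeyer [11], and complementary pairs of counters are used by Lipton [7]. Bounding minimal vectors one coordinate at a time follows [8,12,14]. The decomposition into slices in Lemma 3 is that of Figueira et al. [4]. The two ingredients that make the Ackermann levels match are Lemma 2, which handles all one-dimensional slices at elementary cost, and Lemma 6, which gains a level with a single counter.

We leave open the growth levels for unary programs whose clause bodies may contain constructors, and the complexity of deciding whether two word programs have the same optimal values.

## A Appendix: Additional Proofs

### A.1 Proof of the Upper Bound Theorem

Fix a word program of size $n\ge2$ with branch vectors in $\mathbb N^m$, where $m\ge2$. Unused coordinates are allowed. For a downset $I$, a predicate $q$ and a word $w$, define the *residual* $R_I(q,w)$. It is the set of $x$ such that $q(w)$ has a proof tree whose branch vectors $y$ all satisfy $x+y\in I$. Residuals are downsets contained in $I$.

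**Lemma 1 (Shortening).** *If $I$ has at most $\rho$ distinct residuals and there is an $I$-proof, then there is one of height at most $n\rho^n$.*

*Proof.* Take a shortest word $w$ with an $I$-proof. Suppose two suffixes $w_1,w_2$, with $w_2$ the shorter, have equal residuals for every predicate. Cut each branch at its first atom with argument $w_1$, if it has one. The vector accumulated before that atom $q(w_1)$ lies in $R_I(q,w_1)=R_I(q,w_2)$. We can thus replace the suffix $w_1$ by $w_2$ and complete an $I$-proof, a contradiction.

So $w$ has at most $\rho^n$ suffixes, and at most $n\rho^n$ atoms occur in its proofs. Whenever an atom repeats on a branch, replace the larger subtree by the smaller. Each new branch vector is below an old one. ∎

Let $x\wedge b$ be $x$ with all entries capped at $b$, and put $I^b=\{x: x\wedge b\in I\}$. Then $I\subseteq I^{b'}\subseteq I^b$ for $b\le b'$, and $I^b$ agrees with $I$ on $[0,b]^m$. A vector is *$b$-wide* if at least two of its entries are at least $b$. For $b\ge2$ put
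$$L=mb^{m-1},\qquad E=1+b\big((b+1)^m+2L\big),\qquad G(b)=b^{E^{L+1}}.$$
For fixed $m$, the function $G$ is elementary and increasing, and $G(b)>b$.

**Lemma 2 (Gap).** *Let $b\ge n$, and suppose that $I^b$ and $I^{G(b)}$ contain the same $b$-wide vectors. If there is an $I$-proof, then there is one of height at most $G(b)$.*

*Proof.* The vectors that are not $b$-wide are covered by $L$ *lines*, each obtained by fixing all coordinates but one to values below $b$.

Let $b\le M\le G(b)$, and consider a residual of $I^M$. Membership of $x$ depends only on $x\wedge M$, so the restriction to a line is one of at most $M+2$ initial segments. If $x$ is $b$-wide, so is every $x+y$, and then $x+y\in I^M$ iff $x+y\in I^b$. Membership of a $b$-wide $x$ therefore depends only on $x\wedge b$. Hence $I^M$ has at most $2^{(b+1)^m}(M+2)^L$ residuals, and Lemma 1 gives an $I^M$-proof of height at most $M^E$.

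Put $M_i=b^{E^i}$. For each $0\le i\le L$, take an $I^{M_i}$-proof of height at most $M_{i+1}\le G(b)$. Suppose none is an $I$-proof. The $i$-th then has a branch vector $x\in I^{M_i}\setminus I$ with entries at most $M_{i+1}$.

This $x$ belongs to $I^b\setminus I^{G(b)}$, so it is not $b$-wide and lies on a line. The point $x\wedge M_i\in I$ lies on the same line. Thus the first point of that line outside $I$ has its free coordinate in $(M_i,M_{i+1}]$. There are $L+1$ disjoint intervals and only $L$ lines, a contradiction. ∎

Define $G_2=G$ and $G_r(y)=G_{r-1}^{(mG(y)+1)}(y)$ for $r\ge3$. These functions are increasing, and $G_r\ge G_{r-1}$.

**Lemma 3 (Finding a Gap).** *For every downset $I$ there is a $b$ with $n\le b\le G_m(n)$ such that $I^b$ and $I^{G(b)}$ contain the same $b$-wide vectors.*

*Proof.* Put $b_j=G^{(j)}(n)$. As long as $b_j$ fails the last condition, choose a $b_j$-wide $x_j\in I^{b_j}\setminus I^{b_{j+1}}$. After capping, we may assume that its entries are at most $b_{j+1}$ and that $x_j\notin I$. For $i<j$ we have $x_i\not\le x_j$, since otherwise $x_i\le x_j\wedge b_j\in I$.

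An *$r$-slice* is obtained from $\mathbb N^m$ by fixing $m-r$ coordinates. Before step $j$ we keep a list of slices covering $x_j$ and all later chosen vectors. Its slices have dimension at least two and fixed values below $b_j$. Initially the list consists of $\mathbb N^m$.

At step $j$, remove an $r$-slice containing $x_j$. Insert the slices obtained from it by fixing one free coordinate $i$ to a value below $x_j(i)$. There are at most $mG(b_j)$ of them, and they cover all later vectors of the removed slice. If $r=2$, they contain no $b_{j+1}$-wide vector, so we omit them.

Let $k_r$ be the number of $r$-slices before step $j$. Let $\Phi_r$ apply $G_2^{(k_2)},\dots,G_r^{(k_r)}$ in this order, and define the potential $\Psi_j=\Phi_m(b_j)$. Induction on $r$, using $G_{r-1}\le G_r$, gives
$$\Phi_r(G(b))\le G_r(\Phi_r(b)).$$

A step with $r=2$ leaves the potential unchanged. For a step with $r\ge3$, put $y=\Phi_{r-1}(b_j)\ge b_j$. In the new potential, the functions of index below $r$ produce at most
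$$G_{r-1}^{(mG(b_j))}\big(\Phi_{r-1}(G(b_j))\big)\le G_{r-1}^{(mG(b_j)+1)}(y)\le G_r(y).$$
Since $k_r$ has decreased by one, $\Psi_{j+1}\le\Psi_j$. Hence $b_j\le\Psi_j\le\Psi_0=G_m(n)$ for every index reached, and the process stops within this bound. ∎

**Proof (of Theorem 1).** Let $v$ be the value of a proof. The set
$$I=\{x:d_1^{x(1)}\circ\dots\circ d_m^{x(m)}\sqsupseteq v\}$$
is a downset, and the $I$-proofs are the proofs of value at least $v$. By Lemmas 2 and 3, one of them has height at most $H=G(G_m(n))$. Proofs of such height have at most $2^{(H+1)^m}$ different sets of branch vectors. This bounds the number of optimal values and shows that each $v\ne\bot$ lies below one. For $m=2$ the bound is elementary.

We show by induction that $G_r$ is bounded by a fixed iterate of $A_r$. This is clear for $r=2$. If $G_{r-1}\le A_{r-1}^{(\mu)}$, then $y\le A_r(y)$ gives
$$G_r(y)\le A_r\big(y+\mu(mG(y)+1)\big).$$
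The argument of $A_r$ is elementary in $y$, which completes the induction. It also shows that $G_m(n)\le A_m(\phi(n))$ for an elementary $\phi$. Finally, for $m\ge3$ and a constant $\nu$,
$$2^{(H+1)^m}\le A_{m-1}^{(\nu)}(G_m(n))\le A_m(\phi(n)+\nu).\qquad∎$$

### A.2 Proof of the Lower Bound Theorem

We call the coordinates *counters* and let a clause carry any *weight* in $\mathbb N^m$. An omitted weight is zero, and a branch vector is the sum of the weights along the branch. To return to the values $\top,\delta_1,\dots,\delta_m$, precede each clause by a chain of silent clauses with fresh predicates, one for each unit of its weight.

**Templates.** A *template* $T$ is such a program in which each reading clause carries three vectors $v,v_1,v_0$. For $N\ge0$, its instance $T[N]$ has alphabet $\Gamma\times\{0,\dots,N\}$. A reading clause for $a$ yields a clause for each letter $(a,\ell)$, of weight
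$$v+\ell v_1+(N-\ell)v_0.$$
The other clauses keep their constant weight $v$. There are three distinguished counters $s,c,z$. We require that $z$ is charged only by the constant part $v$ of clauses with an empty body.

The template *measures* a function $f$ if there are an integer $C\ge1$ and downsets $I_N$ such that, for all $N\ge0$:

- **(M1)** $\mathcal L(T[N],I_N)$ is nonempty and all its words have length $f(N)$;
- **(M2)** every $y\in I_N$ satisfies $y(z)<C$ and $y(c)\le Cf(N)$.

**Tags and the driver.** In the programs we construct, the last component of a letter, a number in $\{0,\dots,N\}$, is called its *tag*. The *scope* of an occurrence of a letter with tag $h$ is the longest factor immediately after it whose tags are all below $h$. Its *children* are the letters of tag $h-1$ in its scope. A word is *rooted* if its first letter has tag $N$ and no other letter does.

All three constructions below use the following *driver*. Here $\alpha$ ranges over letters and $h$ is the tag of $\alpha$.
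$$\begin{array}{ll}
\mathit{main}(X)\leftarrow \mathit{top}(X),\mathit{each}(X) & \mathit{each}(X)\leftarrow \mathit{node}(X),\mathit{next}(X)\\
\mathit{next}(\alpha X)\leftarrow \mathit{rest}(X) & \mathit{rest}(\varepsilon)\leftarrow\\
\mathit{rest}(X)\leftarrow \mathit{low}(X),\mathit{each}(X) & \mathit{node}(X)\leftarrow \mathit{zero}(X)\\
\mathit{node}(\alpha X)\xleftarrow{\mathrm{load}(h)}\mathit{check}(X)
\end{array}$$

Certain predicates are *tests* of the tag $j$ of the next letter. The tests $\mathit{top}$, $\mathit{low}$ and $\mathit{zero}$ are *true* when $j=N$, $j<N$ and $j=0$, respectively. Within a call to $\mathit{check}$ after a letter of tag $h$, the test $\mathit{le}_\kappa$ is true when $j\le h-\kappa$, for $\kappa\in\{1,2,3\}$. The test $\mathit{ge}_\kappa$ is true when $j\ge h-\kappa$ or the word has ended, for $\kappa\in\{0,1,2\}$.

Tests are implemented by reading clauses with empty bodies, together with $\mathit{ge}_\kappa(\varepsilon)\leftarrow$. In templates, their weights will put false tests outside the downset. If exactly the true tests succeed, the driver accepts the rooted words in which $\mathit{check}$ succeeds after every letter of positive tag.

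**Lemma 4 (Base).** *Some template with three counters measures $2^{N+1}-1$.*

*Proof.* Use a one-letter $\Gamma$ and $\mathrm{load}(h)=(N-h)\mathbf e_c+h\mathbf e_s$. Let
$$I_N=\{x:x(c)\le N,\ x(s)\le N+2,\ x(z)=0\}.$$
The tests $\mathit{top},\mathit{low},\mathit{zero},\mathit{le}_\kappa$ charge $c$ by $2N-j$, $j+1$, $N+j$ and $j+\kappa$, respectively. The test $\mathit{ge}_\kappa$ charges $s$ by $N-j+2-\kappa$. Nothing else is charged, so a test branch ends in $I_N$ exactly when the test is true.

Using these tests, $\mathit{check}$ reads a letter of tag $h-1$ followed by letters of tag at most $h-2$. It does this a second time and then stops with $\mathit{ge}_0$. The only accepted tag sequence is $Z_N$, where $Z_0=0$ and $Z_h=h\,Z_{h-1}Z_{h-1}$. Its length is $2^{N+1}-1$, and (M2) holds with $C=1$. ∎

**Valid words.** Now let $T$ measure $f\ge A_r$, where $r\ge2$, with constant $C$ and downsets $I_N$. Define
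$$n_0=0,\qquad n_h=f(n_{h-1})+1,\qquad K_h=2Cn_{h-1}\qquad(h\ge1).$$
Since $n_1\ge2$, induction gives $n_h\ge A_{r+1}(h)$ for $h\ge1$. From $f(x)\ge2x$ and (M2) we obtain
$$K_h+y(c)\le2Cf(n_{h-1})<K_{h+1}\qquad\text{for all }y\in I_{n_{h-1}}.\tag{1}$$

Consider letters $(a,\chi,h)$ with symbol $a\in\Gamma$, *colour* $\chi\in\{0,1\}$ and tag $h$. The *label* of an occurrence is the number of its children of colour $1$. Every occurrence of tag $0$ is *valid*. An occurrence of tag $h\ge1$ is valid if:

- its scope begins with a child, and all its children are valid; and
- its children after the first, each replaced by the pair (symbol, label), spell a word of $\mathcal L(T[n_{h-1}],I_{n_{h-1}})$.

A rooted word is valid if its first letter is valid. Equivalently, all its letters are valid.

By (M1), a valid letter of tag $h$ has exactly $n_h$ children. Together with its scope it has length $\lambda_h$, where $\lambda_0=1$ and $\lambda_h=1+n_h\lambda_{h-1}$. Its validity does not depend on its own symbol or colour, nor on the colours of its children. By induction on $h$, valid letters therefore exist with every symbol, colour and label in $\{0,\dots,n_h\}$.

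**The checker.** Extend $T$ by a predicate $\mathit{init}$ with reading clauses $\mathit{init}(aX)\leftarrow\mathit{main}(X)$ for all $a\in\Gamma$, carrying $v=0$ and $v_1=v_0=2C\mathbf e_c$. Introduce a fresh copy $\hat p$ of each predicate, and let $\mathit{check}=\widehat{\mathit{init}}$.

Consider a clause $\gamma$ of the extended template, with head predicate $p$, body predicates $q_1,\dots,q_k$ and constant weight $v$. Include
$$\mathit{out}_\gamma(X)\xleftarrow{v}\hat q_1(X),\dots,\hat q_k(X),$$
and call this clause *final* if $k=0$. If $\gamma$ is silent, include $\hat p(X)\leftarrow\mathit{out}_\gamma(X)$. If it is ending, include $\hat p(X)\leftarrow\mathit{ge}_0(X),\mathit{out}_\gamma(X)$. If it reads $a$, include the following for all symbols $a'$, colours $\chi$ and tags $j$:
$$\begin{array}{ll}
\hat p(X)\leftarrow \mathit{le}_1(X),\mathit{ge}_1(X),\mathit{in}_\gamma(X) & \mathit{in}_\gamma((a,\chi,j)X)\leftarrow \mathit{scan}_\gamma(X)\\
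\mathit{scan}_\gamma(X)\leftarrow \mathit{le}_3(X),\mathit{skip}_\gamma(X) & \mathit{skip}_\gamma((a',\chi,j)X)\leftarrow \mathit{scan}_\gamma(X)\\
\mathit{scan}_\gamma(X)\leftarrow \mathit{le}_2(X),\mathit{ge}_2(X),\mathit{add}_\gamma(X) & \mathit{add}_\gamma((a',\chi,j)X)\xleftarrow{v_\chi}\mathit{scan}_\gamma(X)\\
\mathit{scan}_\gamma(X)\leftarrow \mathit{ge}_1(X),\mathit{out}_\gamma(X)
\end{array}$$
Tests arising from the clauses for $\mathit{init}$ are *early*, and the others are *late*. The two kinds use separate predicates.

**Lemma 5 (Simulation).** *Call $\mathit{check}$ after a letter of tag $h\ge1$ whose children are valid. Consider proof trees in which all tests are true, and count weights from this call. Such trees exist only if the scope begins with a child. In that case they correspond to the proofs in $T[n_{h-1}]$ for the word spelled by the later children, as follows.*

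1. *A branch of vector $y$ corresponds to a branch of weight $K_h\mathbf e_c+y$ ending in a final clause. All other branches end in tests.*
2. *Early tests are reached with weight at most $K_h\mathbf e_c$.*
3. *Late tests are reached with weight $K_h\mathbf e_c+y'$, where $y'$ is below a branch vector of the simulated proof.*

*Truth of the early tests alone implies that every late test is reached with weight at least $K_h\mathbf e_c$.*

*Proof.* For a reading clause $\gamma$, the tests force $\mathit{in}_\gamma$ to read a child. They then force $\mathit{scan}_\gamma$ to cross exactly the scope of that child, using $\mathit{add}_\gamma$ exactly at its $n_{h-1}$ children. If the child has label $\ell$, the total weight, including $\mathit{out}_\gamma$, is
$$v+\ell v_1+(n_{h-1}-\ell)v_0.$$
This is the weight of $\gamma$ in $T[n_{h-1}]$. The body is then called at the next child or at the end of the original scope, and $\mathit{ge}_0$ is true exactly in the latter case. Silent clauses do not move.

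In particular, the simulation of $\mathit{init}$ consumes the first child and its scope, with weight $K_h\mathbf e_c$, and it uses only early tests. The rest follows by induction on proof trees, in both directions. ∎

**Lemma 6 (Iteration).** *If a template with $m$ counters measures $f\ge A_r$, where $r\ge2$, then some template with $m+1$ counters measures a function $f'\ge A_{r+1}$.*

*Proof.* Add a counter $t$, and let $T'$ consist of the driver and the checker. Put $\mathrm{load}(h)=(N-h)\mathbf e_t+h\mathbf e_s$, and add $3\mathbf e_z$ to every final clause. On a letter of tag $j$, the tests have these weights:

| Test | Weight |
|---|---|
| $\mathit{top}$ | $(2N-j)\mathbf e_t+2\mathbf e_z$ |
| $\mathit{low}$ | $(j+1)\mathbf e_t+2\mathbf e_z$ |
| $\mathit{zero}$ | $(N+j)\mathbf e_t+2\mathbf e_z$ |
| $\mathit{le}_\kappa$ | $(j+\kappa)\mathbf e_t+2\mathbf e_z$ |
| early $\mathit{ge}_\kappa$ | $(3N+1)\mathbf e_t+(N-j+2-\kappa)\mathbf e_s$ |
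| late $\mathit{ge}_\kappa$ | $(2N-j+2-\kappa)\mathbf e_t+\mathbf e_z$ |

Every weight is a nonnegative combination of $1$, $j$ and $N-j$, with coefficients independent of $N$. The counter $z$ is charged only by constant parts at leaves. So $T'$ is a template over $\Gamma\times\{0,1\}$.

Regard the vectors of $T$ as having $t$-entry zero, and put
$$o_g=(N-g)\mathbf e_t+g\mathbf e_s+K_g\mathbf e_c+3\mathbf e_z.$$
Let $I'_N$ consist of the $x$ satisfying the following conditions, each of which defines a downset:

- **(a)** if $x(t)>3N$, then $x(s)\le N+2$;
- **(b)** for $1\le g\le N$: if $x(z)\ge1$ and $x(c)\ge K_g$, then $x(t)\le3N+2-2g$;
- **(c)** if $x(z)\ge2$, then $x(t)\le N$;
- **(d)** if $x(z)\ge3$, then $x\le o_g+y$ for some $1\le g\le N$ and $y\in I_{n_{g-1}}$;
- **(e)** $x(c)\le K_{N+1}$.

We claim that $\mathcal L(T'[N],I'_N)$ is the set of valid rooted words.

*Accepted words are valid.* Take an $I'_N$-proof. Condition (c) makes all driver tests true. So the word is rooted, and $\mathit{check}$ is called after every letter of positive tag. We argue by induction on the tag $h$ of such a letter, whose children may thus be assumed valid. Tests $\mathit{ge}_\kappa$ at the end of the word are true by definition. For the other tests:

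- A branch ending in $\mathit{le}_\kappa$ has $x(z)=2$ and $x(t)=N-h+j+\kappa$. Condition (c) gives $j\le h-\kappa$.
- A branch ending in an early $\mathit{ge}_\kappa$ has $x(t)>3N$ and $x(s)=N+2+h-j-\kappa$. Condition (a) gives $j\ge h-\kappa$.
- All early tests are now known to be true. By Lemma 5, a branch ending in a late $\mathit{ge}_\kappa$ has $x(c)\ge K_h$. It also has $x(z)=1$ and $x(t)=3N+2-h-j-\kappa$. Condition (b) with $g=h$ gives $j\ge h-\kappa$.

Lemma 5 therefore yields a simulated proof. For each of its branch vectors $y$, condition (d) gives $o_h+y\le o_g+y'$ with $y'\in I_{n_{g-1}}$. The counter $t$ shows $g\le h$. The counter $c$ and (1) show $K_h<K_{g+1}$, so $h\le g$. Hence $g=h$ and $y\le y'$. The simulated proof is thus an $I_{n_{h-1}}$-proof, and the letter is valid.

*Valid words are accepted.* Use $\mathit{zero}$ at letters of tag $0$. After each letter of tag $h\ge1$, simulate an $I_{n_{h-1}}$-proof with true tests. By Lemma 5 and (1), all branches of this call have $x(c)<K_{h+1}$. The branches of the driver itself have $x(c)=0$. This gives (e). Only final branches have $x(z)\ge3$, and they satisfy (d) with $g=h$.

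Conditions (a)–(c) hold whenever $x(t)\le N$. This covers every branch except those ending in a test $\mathit{ge}_\kappa$ on a letter. An early one has $x(z)=0$ and $x(s)\le N+2$, which suffices. A late one has $x(z)=1$ and $x(t)\le3N+2-2h\le3N$, so (a) and (c) hold. Since $x(c)<K_{h+1}$, the premise of (b) holds only for $g\le h$, and then so does its conclusion.

This proves the claim, and (M1) follows with $f'(N)=\lambda_N\ge A_{r+1}(N)$. By (d) and (e), the vectors of $I'_N$ satisfy $x(z)<C+3$ and $x(c)\le2Cn_N\le2C\lambda_N$. So (M2) holds with constant $2C+3$. ∎

**Proof (of Theorem 2).** Lemma 4 and $m-3$ applications of Lemma 6 give a template $T$ with $m$ counters measuring some $f\ge A_{m-1}$. For this template, $n_N\ge A_m(N)$. We iterate once more. No new counter is needed, because the predicates may now depend on $N$.

Let $\mathcal P$ consist of the driver and a separate copy of the checker for each $1\le h\le N$, called after the letters of tag $h$. Implement every test by weight-zero facts for exactly the cases in which it is true. For $h\ge1$ put $\mathrm{load}(h)=(C(N-h)+1)\mathbf e_z$, and add nothing to final clauses.

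Add to the body of the driver's first clause a call that starts a *counting branch*. This branch reads the whole word. At each letter of tag $N-1$ it charges $\mathbf e_s+2C\mathbf e_c$ if the colour is $1$, and $(2C+1)\mathbf e_c$ otherwise. On a valid word whose first letter has label $\ell$, its vector is
$$u_\ell=\ell\,\mathbf e_s+(K_{N+1}+n_N-\ell)\mathbf e_c.$$
For $0\le\ell\le n_N$, define $J_\ell={\downarrow}(Y\cup\{u_\ell\})$, where
$$Y=\{\mathrm{load}(g)+K_g\mathbf e_c+y:\ 1\le g\le N,\ y\in I_{n_{g-1}}\}.$$
By Lemma 5, every valid word whose first letter has label $\ell$ has a $J_\ell$-proof.

Conversely, take a $J_\ell$-proof and argue again by induction on tags. A final branch of copy $h$ has vector $\mathrm{load}(h)+K_h\mathbf e_c+y$. Its $z$-entry is positive, so it is not below $u_\ell$. It is therefore below some $\mathrm{load}(g)+K_g\mathbf e_c+y'\in Y$. The counter $c$ and (1) give $h\le g$. The counter $z$ and (M2) give $C(N-h)<C(N-g+1)$, so $g\le h$. Hence $y\in I_{n_{h-1}}$, and the word is valid.

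Its counting branch then has a vector $u_{\ell'}$, where $\ell'$ is the label of the first letter. By (1), this vector is not in ${\downarrow}Y$. So $u_{\ell'}\le u_\ell$, which forces $\ell'=\ell$.

The $n_N+1$ languages $\mathcal L(\mathcal P,J_\ell)$ are thus nonempty and pairwise disjoint. Interpret the counters as $\delta_1,\dots,\delta_m$. By Theorem 1, the value of a $J_\ell$-proof lies below an optimal value. By Proposition 1, every proof with that optimal value is again a $J_\ell$-proof. These $n_N+1>A_m(N)$ optimal values are therefore distinct.

For fixed $m$, each of the $N$ copies has $O(N)$ clauses of bounded size and weight. There are $O(N)$ loading clauses, each of weight $O(N)$. After the weights are expanded, the size is $O(N^2)$. ∎

### A.3 Proofs for Numeric Products

**Proof (of Theorem 3, item 1).** There are at most $n$ attenuation values, and each nonzero cost of a clause lies in $[2^{-n},2^n]$. For a certainty $p/q<1$ this follows from $-\log_2(1-1/q)\ge1/q$. In one factor, at most $(2^nB+1)^n$ sums of clause costs are therefore at most a given $B$. Define
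$$\rho_0=2,\qquad B_{j+1}=2^nn\rho_j^{\,n},\qquad M_j=(2^nB_j+1)^n,\qquad \rho_j=(M_j+1)^{M_1\cdots M_{j-1}}.$$

Take an optimal cost vector $v$, and order the factors so that $v_1\le\dots\le v_k$. We show $v_j\le B_j$ by induction. Assume it for the first $j\ge0$ factors, and let $I$ be the downset of vectors whose first $j$ costs are at most $v_1,\dots,v_j$.

For $j=0$, the only possible residuals are the empty set and the whole space. For $j\ge1$, membership in a residual depends only on the first $j$ costs, and is preserved when they decrease. A residual is thus determined by a downset in a product of chains of sizes at most $M_1,\dots,M_j$. Such a downset is given by an initial segment of the last chain for each choice of the other entries. So there are at most $\rho_j$ residuals.

Lemma 1 gives an $I$-proof with all costs at most $B_{j+1}$. If $v_{j+1}>B_{j+1}$, its value would be strictly better than $v$. This completes the induction.

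Two optimal vectors cannot differ in only one entry. Their number is therefore at most $k!\,M_1\cdots M_{k-1}$. We have $M_1=2^{O(n^2)}$ and
$$\log M_{j+1}\le n^{O(1)}M_1\cdots M_{j-1}\log(M_j+1).$$
Induction gives $M_j\le\exp_{\lceil j/2\rceil}(n^{O(1)})$. The result follows from $\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$. ∎

**Proof (of Theorem 3, item 2).** Let $h=\lfloor k/2\rfloor$, $r_1=N$ and $r_{g+1}=2^{r_g}$. Form $h$ disjoint pairs of factors, numbered $2,\dots,h+1$.

Letters have a colour in $\{0,1\}$ and a tag in $\{0,\dots,h+1\}$. We require that the first letter is the only one of tag $h+1$, and that each letter of tag $g\ge1$ is immediately followed by one of tag $g-1$. The word then lists a tree in preorder, with tags as heights. We also require that every node of height $1$ has $N$ children. Finally, for each node $u$ of height $1\le g\le h$, we require:

- **(i)** if $u$ is a first child, all its children have colour $0$;
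- **(ii)** $u$ is a last child iff all its children have colour $1$;
- **(iii)** if $u$ has a next sibling $u'$, then for each child position $i$ of $u$, the $i$-th children of $u$ and $u'$ differ in colour iff all earlier children of $u$ have colour $1$.

Suppose all nodes of height $g$ have $r_g$ children. Then (i)–(iii) say that each family of siblings of height $g$ counts from $0$ to $2^{r_g}-1$ in binary, least significant bit first. So all nodes of height $g+1$ have $r_{g+1}$ children. Such trees exist, and the colours of the root's children are unconstrained.

Everything except (iii) is checked at no cost by a conjunction of finite automata. For (iii), a branch runs along the word. At each node $u$ of height $1\le g\le h$, it forks off a branch that either verifies that $u$ is a last child or performs a *comparison*.

The comparison crosses the scope of $u$ and then stops, remembering on the way whether all children so far have colour $1$. At each child $i$ it forks off a copy that remembers the colour required by (iii). This copy finishes the scope of $u$ and crosses the scope of $u'$, where it must choose a child $i'$ of that colour.

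For $g=1$, the predicates store $i$ and enforce $i'=i$. For $g\ge2$, we charge pair $g$. In $u$, each child up to and including $i$ costs $(1,0)$, and each later child costs $(0,1)$. In $u'$, each child up to and including $i'$ costs $(0,1)$, and each later child costs $(1,0)$. If both nodes have $r_g$ children, the total is
$$(r_g+i-i',\ r_g-i+i'),$$
which is at most $(r_g,r_g)$ exactly when $i=i'$. The branch that selects no child costs $(r_g,0)$.

One further branch charges pair $h+1$ by $(1,0)$ for each child of the root of colour $1$, and by $(0,1)$ for each other child of the root.

For $0\le\ell\le r_{h+1}$, let the threshold $\beta_\ell$ allow $(r_g,r_g)$ in each pair $g\le h$ and $(\ell,r_{h+1}-\ell)$ in pair $h+1$. A leftover factor gets cost zero. By induction on $g$, a word has a proof meeting $\beta_\ell$ iff it satisfies all the requirements and exactly $\ell$ children of its root have colour $1$.

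Each threshold is thus met by some proof, and no proof meets two of them. By Theorem 1, each is met by an optimal value. This gives at least $r_{h+1}+1=\exp_h(N)+1$ optimal values. For fixed $k$, the program has bit size $O(N)$. ∎

**Proof (of Proposition 3).** Use the preceding construction with $N=2$ and variable $h$, so that $r_{h+1}=A_3(h+1)$. We make two changes.

Firstly, every branch that charges pair $g$ crosses the scope of a node $u$ of height $g$, which is the root if $g=h+1$. While doing so, let it also charge $(1,1)$ in pair $g'$ for each child of the leftmost descendant of $u$ of height $g'$, for all $2\le g'<g$. A letter of tag $g'-1$ is such a child iff it lies in the initial descending run $g-1,\dots,0$ of the scope, or no larger tag has occurred since that run ended. Recognizing these letters takes $O(h)$ states, so the size remains polynomial in $h$.

Secondly, put $B=r_{h+1}+1$ and merge all pairs into the two available factors, scaling pair $g$ by $B^{h+1-g}$. Merge the thresholds in the same way. Each threshold entry becomes a numeral in base $B$, whose digits are $r_2,\dots,r_h$ followed by $\ell$ or $r_{h+1}-\ell$.

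Suppose all nodes of height at most $g$ have the correct number of children. A branch for pair $g$ then pays exactly the digits preceding position $g$. The later digits of the threshold are together worth less than one unit at position $g$. So the branch meets the merged threshold iff its charge in pair $g$ meets the original bound for that pair. The induction of the preceding proof therefore applies unchanged, and gives more than $A_3(h)$ optimal values. ∎
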